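# Circulant TSP: The Edge-Length Polytope Has $2^{\Omega(n^{1/3})}$ Vertices and $2^{\Omega(n)}$ Facets When $n$ Is Even

Claude

*Autonomous unpublished manuscript*

## Abstract

Circulant TSP is linear optimization over the *edge-length polytope* $EL(n)$, whose coordinates count a tour's edges of each length. Gutekunst showed that $EL(n)$ has polynomially many vertices when $n$ is a prime or the square of a prime, and $2^{\Omega(\log^2 n)}$ vertices when $n$ is a power of 2. We raise this lower bound to $2^{\Omega(n^{1/3})}$ and prove it for every large even $n$, including twice a prime. The vertices we find each use $\Omega(n^{1/3})$ different lengths. We also obtain $2^{\Omega(n^{1/8})}$ vertices for every large $n$ that is neither a prime nor the square of one. Finally, for large even $n$ we show that $EL(n)$ has $2^{\Omega(n)}$ facets, which is tight up to a logarithmic factor in the exponent.

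## 1 Introduction

In the *circulant Traveling Salesman Problem*, $n$ cities are equally spaced around a circle, and the cost of an edge $\{i,j\}$ is a function of its *length* $\min\{|i-j|,n-|i-j|\}$. The problem goes back to work of Garfinkel [2] on wallpaper waste and of Medova [12] on network design. A tour's cost is determined by how many edges of each length it uses. The convex hull of these count vectors is the *edge-length polytope* $EL(n)$. It was introduced by Gutekunst and Williamson [9], who asked whether it can be characterized.

Algorithmic results suggest that this polytope might be manageable. Bach, Luby, and Goldwasser (see [4]) showed that a greedy algorithm finds a minimum-cost Hamiltonian path with free endpoints, and their path uses at most $\log_2 n$ different lengths. An optimal tour needs only one length when $n$ is prime [2]. It needs at most two when $n$ is the square of a prime, by Beal, Bouabida, Gutekunst, and Rustad [1].

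Gutekunst [6] counted the vertices of $EL(n)$ in these two cases, finding $\Theta(n)$ and $\Theta(n^{3/2})$ respectively. By closing greedy paths into tours, he also gave a lower bound of $\frac14 n^{(\log_2 n-3)/2}$ when $n$ is a power of 2. To our knowledge this is the only superpolynomial bound in the literature. His computations for $6\le n\le 14$ found at most 19 facets, and his paper ends by raising the possibility that the vertex count is governed by the number of factors of $n$.

We show that the true counts are far larger, and that having few factors does not keep them small. Table 1 summarizes our bounds, which are asymptotic and have unoptimized constants. For instance, if $p$ is a large prime, then $EL(p^2)$ has fewer than $p^3$ vertices while $EL(2p)$ has $2^{\Omega(p^{1/3})}$. We do not prove a matching upper bound on the number of vertices.

**Table 1.** Bounds for large $n$.

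| Quantity | Values of $n$ | Bound in [6] | This paper |
|---|---|---|---|
| Vertices | powers of 2 | $2^{\Omega(\log^2 n)}$ | $2^{\Omega(n^{1/3})}$ |
| Vertices | even | none | $2^{\Omega(n^{1/3})}$ |
| Vertices | not a prime or prime square | none | $2^{\Omega(n^{1/8})}$ |
| Facets | even | none | between $2^{\Omega(n)}$ and $2^{O(n\log n)}$ |

The main difficulty is to force a tour to use many lengths, since circulant symmetry normally lets a useful length be reused anywhere. We work with Hamiltonian paths that follow a circle except at $\Theta(g)$ long edges. An arithmetic constraint arranges these edges into a sequence. Because a path has no subtours, the sequence must split into $g-1$ laps around the circle, all starting at nearly the same place. One lap cuts the circle into $g$ arcs, and the other laps must land in many of them. From a common start, reaching many arcs requires many lengths. The construction uses three scales with about $g$ values each, so it fits when $n$ is of order $g^3$.

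Several ingredients have precedents. Traversing cosets one at a time and adding up displacements comes from work on two-stripe instances by Gerace and Greco [3] and by Gutekunst, Jin, and Williamson [7]. Obstructions caused by cheap edges of length $n/2$ appear in [8, 9]. Alternating trails are a standard TSP tool [11]. Our facet bound uses complementary pairs of coefficients, a device familiar from Gomory's group polyhedra [5].

### 1.1 Outline

Section 2 gives background. Section 3 states our theorems and identifies faces of $EL(n)$ that come from Hamiltonian paths with constrained endpoints. Section 4 studies a family of integer sequences and contains the combinatorial core of the argument. Section 5 turns these sequences into vertices, and Section 6 treats facets.

## 2 Background and Notation

### 2.1 Circulant TSP and Faces of Polytopes

We label the cities by $\mathbb Z_n$ and let $d=\lfloor n/2\rfloor$. We say that $\{v,v+s\}$ has length $s$, so that $s$, $-s$, and $s+n$ all name the same length. The *edge-length vector* $(t_1,\dots,t_d)$ of a path or tour counts its edges of each length. Then $EL(n)$ is the convex hull of the edge-length vectors of Hamiltonian cycles on $\mathbb Z_n$.

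We use a few standard facts about polytopes [13]. Minimizing a linear function gives a face, and a face of a face is a face. In particular, we may pass to a face by forbidding some lengths and then minimizing a series of edge counts. A face has at most as many vertices and facets as the whole polytope. Each vertex of a face is one of the points that generate the polytope.

### 2.2 Hamiltonian Paths and Alternating Trails

Let $P$ be a directed Hamiltonian path on $\mathbb Z_m$, where $m\ge3$. Its *displacement* is its last vertex minus its first. An edge of $P$ is *long* if its length is not 1. A length-1 edge outside $P$ is *missing*. If $P$ has $T$ long edges, then it has exactly $T+1$ missing edges.

**Claim 2.1.** *There is a trail from the first vertex of $P$ to the last that alternates between missing and long edges, beginning and ending with a missing edge.*

*Proof.* An interior vertex of $P$ meets equally many missing and long edges, while an endpoint meets one extra missing edge. At each vertex, pair the missing edges with the long edges, leaving one missing edge unpaired at each endpoint. Start along the unpaired edge at the first vertex and follow the pairings. No edge repeats, and the trail can stop only at the last vertex. ∎

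## 3 The Edge-Length Polytope $EL(n)$

### 3.1 Vertex and Facet Counts

Our main result depends on the factorization of $n$ only through its smallest prime factor.

**Theorem 3.1.** *Let $n\ge4$ have smallest prime factor $p$, and let*
$$\mu=\min\left\{(n/p)^{1/3},\ \sqrt n/p\right\}.$$
*Then $EL(n)$ has at least $2^{\mu/100-4}$ vertices that each have at least $\mu/100-4$ nonzero coordinates.*

For even $n\ge16$ we have $\mu=(n/2)^{1/3}$. Every vertex is the unique optimum for some costs, so for even $n$ there are circulant instances in which every optimal tour uses $\Omega(n^{1/3})$ lengths. The theorem says little when $p$ is close to $\sqrt n$, but its proof covers that range as well.

**Corollary 3.2.** *If $n\ge4$ is neither a prime nor the square of a prime, then $EL(n)$ has at least $2^{n^{1/8}/100-4}$ vertices.*

**Theorem 3.3.** *Let $n\ge4$ have smallest prime factor $p$. The number of facets of $EL(n)$ is at least $e^{n/(25200p^2)-1}$ and at most $n^{n/2}$.*

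### 3.2 Faces from Hamiltonian Paths

**Definition 3.4.** Let $m\ge3$, $q\ge1$, and $X$ be integers. A **path system** is a $q$-tuple of directed Hamiltonian paths on $\mathbb Z_m$ whose displacements sum to $X$ modulo $m$. Its edge-length vector is the sum of those of its paths. We write $PL(m,q,X)$ for the convex hull of these vectors.

**Proposition 3.5.** *In each of the following cases, $PL(m,q,X)$ is a face of $EL(n)$, up to relabeling coordinates and adding constant ones.*

*(a) $n=qm$, where $q\ge3$ and $\gcd(X,q)=1$.*

*(b) $q=1$ and $n=mm'$, where $m$ is odd and coprime to $m'$, either $m'=2$ or $m'>m$, and $m\nmid X$.*

*Proof.* (a) Allow only the length $b=-X$ and the lengths divisible by $q$. A tour must leave each residue class mod $q$, so $t_b\ge q$. Pass to the face where $t_b=q$.

Each class is now traversed by a single path, which becomes a Hamiltonian path on $\mathbb Z_m$ after translating and dividing by $q$. Since $b$ generates $\mathbb Z_q$ and $q\ge3$, we may orient the tour so that every step between classes is $+b$. If the paths have displacements $X_1,\dots,X_q$, the tour closes exactly when $q(b+\sum X_i)\equiv0\pmod n$. This says that $\sum X_i\equiv X\pmod m$. Conversely, the paths of any path system can be translated and joined in this way.

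(b) Write $\mathbb Z_n=\mathbb Z_m\times\mathbb Z_{m'}$. Allow only the lengths $(0,1)$, $b=(-X,1)$, and $(s,0)$ for $s\ne0$. At least $m$ edges must run between the fibers $\{x\}\times\mathbb Z_{m'}$. Pass to the face where exactly $m$ do.

Each fiber is now traversed by a single path, which changes the second coordinate by $\pm1$. A sum of $m$ signs is odd and has absolute value at most $m$, so it is nonzero mod $m'$. Hence $t_b\ge1$, and we pass to the face where $t_b=1$. Orient the tour so that this edge is $+b$. Deleting it and contracting the fibers leaves a Hamiltonian path on $\mathbb Z_m$ of displacement $X$. Conversely, any such path lifts to a tour if we choose the $m$ signs to sum to $-1$. ∎

For composite $n$ with smallest prime factor $p$, we make the following *standard choice*:
$$(m,q)=\begin{cases}(n/p,\ p), & n\text{ odd},\\ (n/4,\ 4), & n\equiv0\pmod4,\\ (n/2,\ 1), & n\equiv2\pmod 4.\end{cases}$$
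In each case $m\ge n/(2p)$ and $q\le2p$. Provided $m\ge3$, Proposition 3.5 applies to every $X$ divisible by neither $p$ nor $m$.

## 4 Intermezzo: Guarded Words

This section concerns only sequences of integers. In Section 5, their entries will become the long edges of a path system.

Fix an odd integer $g=2k+3\ge5$ and a number $\gamma\in\{2,3\}$. Put
$$G=6g,\qquad L=g-1,\qquad W=4L+6(L-1)+\gamma g.$$
There are three kinds of *letters*, each with a weight $\operatorname{wt}(j)$:

- the *retreat* $j=-2G$, of weight 2;
- the *tick* $j=6$, of weight $\gamma$;
- the *hops*, which are the $j\equiv1\pmod3$ with $1\le j<G$, each of weight 2.

A *word* is a sequence $(j_1,\dots,j_T)$ of letters, and its weight is the sum of their weights. We write $J_r=j_1+\dots+j_r$, with $J_0=0$. The next definition records what the absence of subtours will imply.

**Definition 4.1.** A word is **guarded** if each retreat or tick $j_i$ has a **witness**. This is an index $r\in\{0,\dots,T\}\setminus\{i-1,i\}$ with the following property.

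- For a retreat, either $r>i$ and $J_r-J_i\in\{G,2G\}$, or $r<i-1$ and $J_{i-1}-J_r\in\{G,2G\}$.
- For a tick, $(J_r-J_{i-1})\bmod G\in\{0,1,\dots,6\}$.

A concatenation of guarded words is again guarded.

### 4.1 Characterizing Extremal Words

A *lap* is a block of consecutive positive letters with sum $G$.

**Proposition 4.2.** *A guarded word with sum $-3LG$ has at least $2L$ retreats. If it has exactly $2L$, then its positive letters form $L$ disjoint laps.*

*Proof.* Suppose there are $R$ retreats. The positive letters then sum to $NG$, where $N=2R-3L$.

View the word as a walk on $\mathbb Z$ from $0$ to $-3LG$. Call a unit interval in $[-3LG,0]$ *free* if no positive letter crosses it. At least $(3L-N)G$ intervals are free. Each is crossed exactly once, by a retreat, and we call such a retreat a *bridge*. If $j_i$ is a bridge, then
$$J_r>J_{r'}\quad\text{whenever } r<i\le r'. \tag{1}$$

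Call a block of consecutive letters with sum $G$ or $2G$ a *climb*. By (1), no climb contains a bridge.

Consider a bridge $j_i$ with witness $r$. If $r>i$, then $(j_{i+1},\dots,j_r)$ is a climb, and it crosses the lower half $[J_i,J_i+G]$ of the bridge upward. If $r<i-1$, then $(j_{r+1},\dots,j_{i-1})$ is a climb, and it crosses the upper half upward. Either way, the bridge crosses at most $G$ free intervals. There are therefore at least $3L-N$ bridges, each adjacent to a climb.

Deleting the bridges cuts the word into pieces, each adjacent to at most two bridges. So at least $(3L-N)/2$ pieces contain a climb. The positive letters of a climb sum to at least $G$, whence
$$N\ge(3L-N)/2.$$
Thus $N\ge L$, and $R\ge2L$.

If $R=2L$, then $N=L$ and we have found $L$ disjoint climbs. They must contain all the positive letters, and the positive letters of each must sum to exactly $G$. Such a climb contains no retreat, so it is a lap. ∎

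For $1\le i\le g-2$, let $I_i=\{6i+1,\,6i+4\}$ be the set of hops between $6i$ and $6i+6$.

**Proposition 4.3.** *A guarded word with sum $-3LG$, weight $W$, and exactly $2L$ retreats has at least $3(L-1)$ hops. If it has exactly $3(L-1)$, then for every $1\le i\le k$ it contains a hop from $I_i\cup I_{g-1-i}$.*

*Proof.* The $L$ laps from Proposition 4.2 have total weight $6(L-1)+\gamma g$. Reducing mod 3 shows that the number of hops in each lap is a multiple of 3. A lap without hops consists of $g$ ticks and has weight $\gamma g>6$. Every other lap has weight at least 6. Hence at most one lap has no hops, which proves the first statement.

Suppose there are exactly $3(L-1)$ hops. Then one lap consists of ticks, and the weight count forces each other lap to be a triple of hops $(j,j',j'')$. Every lap starts at a multiple of $G$. So the nonzero residues of the partial sums mod $G$ are:

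- $6,12,\dots,G-6$, each occurring exactly once;
- $j$ and $G-j''$ for each triple, which are $1$ and $2$ mod 3 respectively.

Now consider the tick from residue $6i$ to residue $6i+6$. Its witness has residue in $[6i,6i+6]$ and is neither end of the tick. The witness must therefore lie inside a triple. For that triple, either $j\in I_i$ or $G-j''\in\{6i+2,6i+5\}$. In the second case $j''\in I_{g-1-i}$. ∎

### 4.2 Constructing Many Words

Let $\varepsilon\in\{0,1\}^k$. Define
$$h_i=6i+1+3\varepsilon_i,\qquad h_{g-1-i}=G-1-h_i\qquad(1\le i\le k),$$
and let $h_{k+1}=6k+7$. Then $h_i\in I_i$ for all $1\le i\le g-2$. Take the $L$ laps
$$\Lambda_0=(6,6,\dots,6),\qquad \Lambda_i=(1,\ h_i,\ G-1-h_i)\quad(1\le i\le L-1).$$
Let $\omega_\varepsilon$ be the concatenation of the words $(-2G,\Lambda_i,-2G)$ for $i=0,\dots,L-1$. It has sum $-3LG$, weight $W$, exactly $2L$ retreats, and exactly $3(L-1)$ hops. Table 2 shows the smallest case.

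**Table 2.** The laps of $\omega_\varepsilon$ when $g=5$, so that $k=1$ and $G=30$.

| $\varepsilon_1$ | $\Lambda_0$ | $\Lambda_1$ | $\Lambda_2$ | $\Lambda_3$ |
|---|---|---|---|---|
| 0 | $(6,6,6,6,6)$ | $(1,7,22)$ | $(1,13,16)$ | $(1,22,7)$ |
| 1 | $(6,6,6,6,6)$ | $(1,10,19)$ | $(1,13,16)$ | $(1,19,10)$ |

Let $S_\varepsilon$ be the set of hops in $\omega_\varepsilon$. For $i\le k$, it contains exactly two of the four elements of $I_i\cup I_{g-1-i}$, namely $h_i$ and $G-1-h_i$. Changing $\varepsilon_i$ replaces them with the other two. This gives the following.

**Claim 4.4.** *For $1\le i\le k$, any one element of $S_\varepsilon\cap(I_i\cup I_{g-1-i})$ determines $\varepsilon_i$.*

## 5 Lower-Bounding the Vertices of $EL(n)$

Theorem 3.1 and Corollary 3.2 will follow from a statement about path systems.

**Proposition 5.1.** *Let $m,q$ be positive integers with $\nu:=\min\{m^{1/3},(m/q)^{1/2}\}\ge200$, and let $p$ be a prime. There is an integer $X$, divisible by neither $p$ nor $m$, such that $PL(m,q,X)$ has at least $2^{\nu/50-4}$ vertices that each have at least $\nu/50-4$ nonzero coordinates.*

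### 5.1 From Letters to Lengths

The interval $(\nu/25-4,\ \nu/25]$ contains two consecutive odd numbers, and at most one of them is divisible by $p$. Let $g=2k+3$ be one that is not. Then $g\ge5$ and $k>\nu/50-4$. Also $g^3\le m/25^3$ and $g^2q\le m/25^2$, so
$$156g^2(32g+2q)\le m. \tag{2}$$

We use the notation of Section 4. Choose $E\equiv m\pmod G$ with $26g+2q<E\le32g+2q$, and let $w=(m-E)/G$. Thus
$$Gw\equiv-E\pmod m.$$
For either value of $\gamma$ we have $W\le13g-16$, so $1+G(2W+4)\le156g^2$. Together with (2), this gives
$$E>2(W+q),\qquad w\ge(2W+4)E. \tag{3}$$

Set $X=3LE+W+q$. Then $0<X<m$ and
$$X\equiv(-3LG)w+(W+q)\pmod m. \tag{4}$$
The two values of $\gamma$ give values of $X$ that differ by $g$. We fix $\gamma$ so that $p\nmid X$.

The inequalities (3) keep the three scales $w$, $E$, and $1$ apart.

**Claim 5.2.** *Let $J,\sigma$ be integers with $|J|\le2GW$ and $|\sigma|\le2(W+q)$. Write $J=c-uG$ with $0\le c<G$, and let $z\in\{0,\dots,m-1\}$ be the residue of $Jw+\sigma$.*

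*(i) If $z\le6w+2$, then $c\le6$.*

*(ii) If $z\le2E+1$, then $c=0$ and $z=uE+\sigma$.*

*(iii) If $z=0$, then $J=\sigma=0$.*

*Proof.* We have $z\equiv cw+\delta$, where $\delta=uE+\sigma$. Since $|u|\le2W$, (3) gives $|\delta|<(2W+1)E\le w-3E$.

If $c\ge1$, then $(c-1)w+3E<cw+\delta<m$, so $z=cw+\delta$. If $c=0$, then either $z=\delta$ or $z=m+\delta>3E$. This proves (i) and (ii). For (iii), part (ii) gives $c=0$ and $uE+\sigma=0$. As $|\sigma|<E$, both $u$ and $\sigma$ vanish. ∎

Assign to each letter $j$ the length
$$\ell(j)=jw+\operatorname{wt}(j)-1.$$
By Claim 5.2(iii), these are distinct lengths, and none is $0$ or $\pm1$ mod $m$. For the rest of this section, we allow only these lengths and length 1. We identify each long edge with its letter. The *weight* of a path system is the total weight of its long edges, which is a linear function of its edge-length vector.

### 5.2 From Paths to Words

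**Proposition 5.3.** *Every path system has weight at least $W$. If its weight is exactly $W$, then its long edges can be ordered to form a guarded word with sum $-3LG$.*

*Proof.* Take a system of weight at most $W$, and apply Claim 2.1 to each of its $q$ paths. Along the trails, a long edge contributes $\pm\ell(j)$ to the displacement and a missing edge contributes $\pm1$. Hence $X\equiv Jw+\sigma$, where $J$ is the signed sum of the letters on the trails and
$$\sigma=\sum_{\text{long}}\pm(\operatorname{wt}(j)-1)+\sum_{\text{missing}}\pm1.$$

There are at most $W/2$ long edges, so $|J|\le GW$. Each trail has one more missing edge than long edges, so $|\sigma|\le W+q$. Since also $3LG\le GW$, comparing with (4) and using Claim 5.2(iii) gives
$$J=-3LG,\qquad\sigma=W+q.$$
The second equality forces three things: the weight is exactly $W$, every long edge lies on a trail, and every sign is positive.

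It remains to show that the word $(j_1,\dots,j_T)$ read along one trail is guarded, since we can then concatenate the $q$ words. Translate the path to start at $-1$. Let $W_r$ be the weight of the first $r$ letters, and put
$$x_r=J_rw+W_r\qquad(0\le r\le T). \tag{5}$$
Because all signs are positive, the trail is $-1,\ x_0,\ x_1-1,\ x_1,\ \dots,\ x_T-1,\ x_T$. The long edges are the $\{x_{i-1},x_i-1\}$, and the $T+1$ missing edges are exactly the $\{x_r-1,x_r\}$.

Let $j_i$ be a retreat or a tick. Consider the arc $x_{i-1},\,x_{i-1}+1,\dots,x_i-1$. It has $2E+2$ vertices for a retreat and $6w+\gamma$ vertices for a tick. A long edge joins its two ends. The path has no cycle, so some length-1 edge inside the arc is missing. Thus some $x_r$ with $r\notin\{i-1,i\}$ lies in the arc and differs from $x_{i-1}$. Let $z\ge1$ be the residue of
$$x_r-x_{i-1}=(J_r-J_{i-1})w+(W_r-W_{i-1}).$$

For a tick we have $z\le6w+2$, and Claim 5.2(i) shows that $r$ is a witness.

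For a retreat we have $z\le2E+1$. Claim 5.2(ii) gives $J_r=J_{i-1}-uG$ and $z=uE+W_r-W_{i-1}$. Since $|W_r-W_{i-1}|\le W<E-1$, there are three cases.

- If $u=0$, then $W_r>W_{i-1}$. So $r>i$ and $J_r-J_i=2G$.
- If $u=1$, then $J_r-J_i=J_{i-1}-J_r=G$.
- If $u=2$, then $W_r-W_{i-1}\le1$. Letters have weight at least 2, so $r<i-1$, and $J_{i-1}-J_r=2G$.

In each case $r$ is a witness. ∎

### 5.3 From Words to Paths

**Proposition 5.4.** *For every $\varepsilon\in\{0,1\}^k$, there is a path system whose long edges are exactly the letters of $\omega_\varepsilon$, with multiplicity.*

*Proof.* Define $x_0,\dots,x_T$ from $\omega_\varepsilon$ by (5). These points are distinct by Claim 5.2(iii). Define a permutation $f$ of $\mathbb Z_m$ by
$$f(x_{r-1})=x_r-1\quad(1\le r\le T),\qquad f(x_T)=x_0-1=-1,$$
and $f(v)=v-1$ elsewhere.

It suffices to show that $f$ is a single cycle. Indeed, deleting the step out of $x_T$ then leaves a Hamiltonian path with the required long edges and displacement $x_T+1$. Add $q-1$ copies of the path $m-1,m-2,\dots,0$, each of displacement $1$. By (4), the total displacement is $X$.

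*Locating the points.* Write $J_r=c-uG$ with $0\le c<G$, and call $c$ the *column* of $x_r$. Here $0\le u\le3L$. The residue of $x_r$ is therefore $cw+uE+W_r$, which lies in $[cw,(c+1)w)$. So points in different columns are ordered by column.

Column 0 has exactly one point $a_u$ for each $u=0,\dots,3L$, and
$$x_0=0=a_0<a_1<\dots<a_{3L}=x_T.$$
The subword $(-2G,\Lambda_i,-2G)$ visits the points
$$a_{3i},\quad a_{3i+2},\quad y_1,\dots,y_s,\quad a_{3i+1},\quad a_{3i+3},$$
where $y_1,\dots,y_s$ are the interior points of the lap. Let $\pi_i$ be the cyclic permutation $(y_1\ \cdots\ y_s)$.

*Removing column 0.* Write $\searrow$ for a run of steps $v\mapsto v-1$. Starting from $y_s$, the permutation $f$ proceeds as
$$y_s\to a_{3i+1}-1\searrow a_{3i}\to a_{3i+2}-1\searrow a_{3i+1}\to a_{3i+3}-1\searrow a_{3i+2}\to y_1-1.$$
This covers all of $[a_{3i},a_{3i+3})$. Hence every cycle of $f$ meets $U=\{a_{3L},\dots,m-1\}$. Moreover, the first-return map of $f$ on $U$ is
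$$\rho\circ\pi_0\circ\pi_1\circ\dots\circ\pi_{L-1},$$
where $\rho$ shifts $U$ down by one cyclically.

*Merging the cycles.* The interior points $b_1<\dots<b_{g-1}$ of $\Lambda_0$ lie in columns $6,12,\dots,G-6$. The cycles of $\rho\circ\pi_0$ are the intervals $[b_i,b_{i+1})$ for $1\le i\le g-2$, together with one *outer* cycle containing the rest of $U$.

For $i\ge1$, the permutation $\pi_i$ is a transposition. One of its points is in column 1, and so is on the outer cycle. The other is in column $1+h_i\in\{6i+2,6i+5\}$, and so is in $[b_i,b_{i+1})$. Composing with a transposition of points on different cycles merges those cycles. Thus $\pi_1,\dots,\pi_{L-1}$ merge the $g-2=L-1$ intervals into the outer cycle, one at a time. ∎

### 5.4 Completing the Proofs

*Proof (of Proposition 5.1).* Start from the face of $PL(m,q,X)$ that uses only the allowed lengths. Minimize the weight, then the number of retreats, and then the number of hops. Call the resulting face $\Phi$.

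By Propositions 5.3, 4.2, and 4.3, the three minima are at least $W$, $2L$, and $3(L-1)$ in turn. Every system from Proposition 5.4 attains all three values, and so lies in $\Phi$.

For each $\varepsilon$, let $\Phi_\varepsilon$ be the face of $\Phi$ obtained by forbidding the hops outside $S_\varepsilon$. It is nonempty, so it has a vertex $t^\varepsilon$, which is the edge-length vector of a path system. By Propositions 5.3 and 4.3, this system uses a hop from $I_i\cup I_{g-1-i}$ for every $1\le i\le k$. These $k$ sets are disjoint, so $t^\varepsilon$ has at least $k$ nonzero coordinates. By Claim 4.4, $t^\varepsilon$ determines $\varepsilon$. We have found $2^k$ distinct vertices, and $k>\nu/50-4$. ∎

*Proof (of Theorem 3.1).* The statement is trivial when $\mu\le400$. Otherwise $n$ is composite, and the standard choice of $(m,q)$ has $\nu\ge\mu/2>200$. Apply Propositions 5.1 and 3.5. ∎

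*Proof (of Corollary 3.2).* We may assume that $n^{1/8}>400$. Let $p$ be the smallest prime factor of $n$. If $p\le n^{3/8}$, then $\mu\ge n^{1/8}$ and Theorem 3.1 applies.

Otherwise $p^3>n$, so $n=pp'$ for odd primes $p<p'$. Take $m=p$ and $q=1$, which gives $\nu=p^{1/3}>n^{1/8}$. Apply Proposition 5.1 and Proposition 3.5(b) with $m'=p'$. ∎

## 6 Lower-Bounding the Facets of $EL(n)$

The same faces also have many facets. Here we need only path systems with at most four long edges.

**Proposition 6.1.** *Let $m\ge350q$, let $k=\lfloor m/(350q)\rfloor$, and let $p$ be a prime. There is an integer $X$, divisible by neither $p$ nor $m$, such that $PL(m,q,X)$ has at least $e^{k/18}$ facets.*

*Proof.* Let $s_0=\lceil0.6m\rceil$. Choose $s_0'\in\{s_0,s_0+1\}$ so that $X=s_0+s_0'+q+2$ is not divisible by $p$. Then $1.2m\le X\le1.22m$. With $\Delta=2q+5$, put
$$s_i=s_0+i\Delta,\qquad s_i'=s_0'-i\Delta\qquad(1\le i\le k).$$
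These $2k$ integers are distinct and lie in $[0.58m,0.63m]$, so they name distinct long lengths.

Let $Q$ be the face that uses only these lengths and length 1. The total number of edges is fixed, so we may drop the length-1 coordinate and view $Q$ in $\mathbb R^{2k}$. Write $\tau_i,\tau_i'$ for the coordinates of lengths $s_i,s_i'$. Write $e_i,e_i'$ for the corresponding unit vectors, and let $u_i=e_i+e_i'$.

*A system with at most two long edges has vector $u_i$ for some $i$.* By Claim 2.1, $X$ is within $q+2<0.01m$, modulo $m$, of a signed sum of at most two of our $2k$ integers. The ranges above leave only one possibility: a sum $s+s'$ with both signs positive. Then $|s+s'-s_0-s_0'|\le2q+4<\Delta$, which forces $\{s,s'\}=\{s_i,s_i'\}$ for some $i$.

*The points $u_i$, $u_i+2e_i$, and $u_i+2e_i'$ lie in $Q$.* Let $x=s_i+1$ and $x'=s_i+s_i'+2-m$, so that $0<x'<x<m$. The path
$$m-1\searrow x\to x'-1\searrow0\to x-1\searrow x'$$
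together with $q-1$ descending paths is a system with vector $u_i$.

Now let $s\in\{s_i,s_i'\}$. Choose $v$ so that $v$, $v+1$, $v+s$, and $v+s+1$ avoid the six ends of the three runs. This excludes at most 24 values of $v$. The path contains the steps $v+1\to v$ and $v+s+1\to v+s$. Reversing the portion between them replaces these steps with two edges of length $s$ and preserves the endpoints. This gives the other two points. In particular, $Q$ is full-dimensional.

*Counting facets.* Consider a facet inequality $\sum_i(\alpha_i\tau_i+\alpha_i'\tau_i')\ge\beta$ that is tight at every $u_i$. Then $\alpha_i+\alpha_i'=\beta$, and the points just constructed show that $\alpha_i,\alpha_i'\ge0$. So $\beta>0$, and after scaling the inequality reads
$$\sum_{i=1}^k\big((1+y_i)\tau_i+(1-y_i)\tau_i'\big)\ge2 \tag{6}$$
for some $y\in[-1,1]^k$. Let $Y$ be the set of vectors $y$ that arise from such facets.

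For any $\eta\in\{-1,1\}^k$, inequality (6) is valid for $Q$ with $y=\eta/3$. Indeed, it is tight at each $u_i$, while every other system has at least three long edges, each with coefficient at least $2/3$.

This inequality is tight at the average of the $u_i$. By linear programming duality, it is a nonnegative combination of the facet inequalities tight at that point, which are those indexed by $Y$. Comparing right-hand sides shows that the combination is convex. Hence $\eta/3\in\operatorname{conv}(Y)$, and some $y\in Y$ has $\langle\eta,y\rangle\ge k/3$.

Hoeffding's inequality [10] says that, for fixed $y\in[-1,1]^k$, uniformly random $\eta$, and $\lambda>0$,
$$\Pr[\langle\eta,y\rangle\ge\lambda]\le e^{-\lambda^2/(2k)}.$$
Each $y$ thus accounts for at most an $e^{-k/18}$ fraction of the sign vectors. Therefore $|Y|\ge e^{k/18}$. ∎

*Proof (of Theorem 3.3).* The lower bound is trivial unless $n>25200p^2$. In that case the standard choice has $m/q\ge n/(4p^2)>350$. Propositions 6.1 and 3.5 then give at least $e^{m/(6300q)-1}\ge e^{n/(25200p^2)-1}$ facets.

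The upper bound is a standard volume argument. Let $D\le d-1$ be the dimension of $EL(n)$, and project it injectively onto $D$ coordinates. The image is a lattice polytope inside $\{t\ge0:\sum t_i\le n\}$, a simplex of volume $n^D/D!$. A triangulation of the image using its vertices has at most $n^D$ simplices, since each has volume at least $1/D!$. Every facet of the polytope contains a facet of one of these simplices. There are therefore at most $(D+1)n^D\le n^{n/2}$ facets. ∎

## 7 Conclusions

Together with the counts in [6], Corollary 3.2 shows that primes and their squares are the only large values of $n$ for which $EL(n)$ has polynomially many vertices. For even $n$, the count is at least exponential in $n^{1/3}$, however few factors $n$ has.

The complexity already appears for paths. Proposition 5.1 with $q=1$ shows that, for every large $m$, there are circulant costs and prescribed endpoints for which each minimum-cost Hamiltonian path uses $\Omega(m^{1/3})$ lengths. With free endpoints, $\log_2m$ lengths always suffice.

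Two questions remain open. Is $1/3$ the right exponent for the number of vertices when $n$ is even? And is the number of facets always $2^{O(n)}$?
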